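# Simultaneous greedy approximation in Banach spaces with a joint norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation of a family $\mathcal F$ of $N$ elements by linear combinations of the same $m$ elements of a dictionary $\mathcal D$. The Banach space has modulus of smoothness $\rho(u)\le\gamma u^q$, $1<q\le2$, and $p=q/(q-1)$. For elements of the closed convex hull of $\mathcal D$ and a constant weakness parameter, Leviatan and Temlyakov obtained the error bound $C(N/m)^{1/p}$. We replace $N^{1/p}$ by a joint norm $[\mathcal F]$, which is at most $N^{1/p}$ for such families and can stay bounded as $N$ grows. A new greedy algorithm, which is given $q$ and $\gamma$ but no representation of the elements, has error at most
$$C[\mathcal F]\left(\frac{\log(e+N/m)}{m}\right)^{1/p}.$$
A regularized version followed by a random selection attains, with high probability, the same bound with $m$ in place of $N/m$. No method can lower the exponent of the logarithm throughout this class of spaces.

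## 1. Introduction and historical survey

In simultaneous greedy approximation, elements $f^1,\dots,f^N$ are approximated from one subspace, spanned by dictionary elements that are chosen one at a time. The subject was developed for Hilbert spaces in [LuT], [LeT1], [T2] and for Banach spaces in [LeT]; see [T3] for background. The rate estimates in these papers contain a power of $N$. We have two goals. The first is to replace this power by a quantity that measures how much the elements have in common. The second is to determine what dependence on $N$ remains.

We start with notation. Throughout, $X$ is a real Banach space whose modulus of smoothness satisfies
$$\rho(u):=\sup_{\|x\|=\|y\|=1}\Big(\frac{\|x+uy\|+\|x-uy\|}{2}-1\Big)\le\gamma u^q,\qquad u>0. \tag{1.1}$$
Here $1<q\le2$, and we put $p:=q/(q-1)$. A dictionary $\mathcal D$ is a symmetric set of unit vectors with dense span, and $A_1(\mathcal D)$ is its closed convex hull. For $f\ne0$, let $F_f$ be the functional with $\|F_f\|=1$ and $F_f(f)=\|f\|$, and let $F_0:=0$. For a weakness sequence $\tau=\{t_k\}$, $0\le t_k\le1$, we write
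$$T_m:=\sum_{k=1}^m t_k^p .$$

The Weak Chebyshev Greedy Algorithm (WCGA) of [T1] selects $\varphi_m\in\mathcal D$ with $F_{f_{m-1}}(\varphi_m)\ge t_m\sup_{g\in\mathcal D}F_{f_{m-1}}(g)$. Its new residual $f_m$ is the difference between $f$ and a best approximant from $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$. The vector version (VWCGA) applies this selection to the largest of the $N$ residuals and then updates all of them.

**Theorem 1.1** ([LeT, Theorem 2.2]). *If $X$ satisfies (1.1) and $f^1,\dots,f^N\in A_1(\mathcal D)$, then the VWCGA gives*
$$\max_i\|f^i_m\|\le C(q,\gamma)\min\big\{1,(N/T_m)^{1/p}\big\}. \tag{1.2}$$

The same paper proves (1.2) for a relaxed algorithm. For its other algorithms it bounds $(\sum_i\|f^i_m\|^2)^{1/2}$ by $CN^{3/2}T_m^{-1/p}$.

For constant $\tau$, the order in (1.2) cannot be improved on the whole class. Indeed, for $m\ge N$, take in $\ell_q$ the averages of $N$ disjoint blocks of $\lceil2m/N\rceil$ unit vectors. These elements have nothing in common, however, and (1.2) treats every family as if it were of this kind.

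For a finitely supported probability measure $\mu$ on $\mathcal D$, put
$$E(\mu):=\Big\{\int h(g)\,g\,d\mu(g):\ \|h\|_{L_q(\mu)}\le1\Big\}\subset A_1(\mathcal D).$$
Regarding $F\in X^*$ as a function on $\mathcal D$, we have by Hölder's inequality
$$F(f)\le\|F\|_{L_p(\mu)},\qquad f\in E(\mu). \tag{1.3}$$
We call a family $\mathcal F\subset X$ *$(B,\epsilon)$-dominated* if there is one such $\mu$ with $\operatorname{dist}(f,BE(\mu))\le\epsilon$ for all $f\in\mathcal F$. The *joint norm* of $\mathcal F$ is
$$[\mathcal F]:=\inf\{B>0:\ \mathcal F\text{ is }(B,\epsilon)\text{-dominated for every }\epsilon>0\}.$$
For $f^1,\dots,f^N\in A_1(\mathcal D)$ we always have
$$[\{f^1,\dots,f^N\}]\le N^{1/p}. \tag{1.4}$$
To see this, approximate $f^i$ by $\int g\,d\mu_i$ and take $\mu=N^{-1}\sum_i\mu_i$. The density $h^i$ of $\mu_i$ satisfies $0\le h^i\le N$ and $\int h^i\,d\mu=1$. Hence $\int (h^i)^q\,d\mu\le N^{q-1}$.

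Often the joint norm does not grow with $N$ at all. Fix $g_j\in\mathcal D$ and $w_j\ge0$ with $\sum_jw_j\le1$. The family of all sums $\sum_jc_jg_j$ with $|c_j|\le w_j$ has joint norm at most $1$. In particular, the translates of a function with an absolutely convergent Fourier series have finite joint norm with respect to the trigonometric system. Sets of the form $E(\mu)$ also occur in the theory of random features [RR], [Ba].

In Section 2 we construct a greedy algorithm, which uses neither $\mu$ nor $[\mathcal F]$, such that under (1.1)
$$\max_i\|f^i_m\|\le C(q,\gamma)\,[\mathcal F]\left(\frac{\log(e+N/T_m)}{T_m}\right)^{1/p}. \tag{1.5}$$
The estimate (1.2) has content only for $T_m\ge N$. In that range the logarithm in (1.5) is bounded, so $N^{1/p}$ is simply replaced by $[\mathcal F]$. In addition, (1.5) is informative when $N$ is much larger than $m$.

In Section 3 we remove $N$ altogether at the cost of $(\log 2m)^{1/p}$, by a randomized method. In Section 4 we show that the exponent $1/p$ of both logarithms is optimal in the class (1.1). We also show that the VWCGA can exceed the right side of (1.5) by a factor of order $N^{1/2}$, even in a Hilbert space.

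Let us relate this to other work. In a Hilbert space one can maximize a sum of correlations, as in [LeT1], [TGS] and the collective algorithm of [BCMN], or use vector-valued variation norms as in [BFM]. These approaches aim at the total error, whereas we estimate the largest one (see Remark 4.1). The entropy estimates of [LS], [Li] for the orthogonal and Chebyshev algorithms concern a single target and exploit compactness of the dictionary.

When $\mu$ is known, approximation of $E(\mu)$ is dual to a sampling problem. In a Hilbert space, the bounds of [DKU], [CDKU] then give the error $Cm^{-1/2}$ with no logarithm. Section 4 shows that this fails in $\ell_r$, $r>2$. The relevant results for Banach spaces, [GMPT] and [DKM], are discussed in Remark 3.1.

We end with the sources of the proofs. The estimate for one step of one residual comes from [T1], and the properties required of the update are those isolated in [DeT]. We view the selection as a fractional covering problem, as in greedy set cover [Lo]. To avoid the factor $\log N$ usual there, we adapt the barrier potential and the averaging argument of Batson, Spielman and Srivastava [BSS]. Section 3 combines double sampling, as in [HW], with a greedy encoding carried through all scales; such an encoding is used for $L_r$ in [BIK]. The main lower estimate builds on Bourgain's observation about cosets in the Walsh system, presented in the appendix of [GMPT] following Rodríguez-Piazza.

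## 2. A barrier greedy algorithm in Banach spaces

We first define a regularized maximum of $N$ numbers. For $M\ge1$ put
$$s=s(M):=\log(e+N/M)\ge1 .$$
For a nonzero vector $a=(a_1,\dots,a_N)$ with $a_i\ge0$, let $U_M(a)$ be the unique $u>\max_ia_i$ such that
$$\sum_{i=1}^N\frac{a_i^s}{u^s-a_i^s}=M,$$
and let $U_M(0):=0$. The function $U_M$ is nondecreasing in each coordinate. The equation gives $u^s\le(1+N/M)\max_ia_i^s$, so
$$\max_ia_i\le U_M(a)\le e\max_ia_i. \tag{2.1}$$

Next we divide the steps into stages. Put
$$\alpha:=\tfrac12(4\gamma)^{1-p},\qquad \Delta_j:=16\,\alpha^{-1}2^js(2^j),\quad j\ge1 .$$
Since $\rho(2)\ge1$, we have $\gamma\ge1/4$ and $\alpha\le1/2$. Let $m_0:=0$. Let $m_j$ be the least $m>m_{j-1}$ with $T_m-T_{m_{j-1}}\ge\Delta_j$, or $\infty$ if there is none. The steps $m_{j-1}<m\le m_j$ form stage $j$.

**Barrier Vector Weak Greedy Algorithm (BVWGA).** *Set $f^i_0:=f^i$ and $G^i_0:=0$ for $i=1,\dots,N$. If all residuals vanish, they are left unchanged from then on. Otherwise, step $m$ of stage $j$ is as follows.*

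1. *With $M:=2^j$, $s:=s(M)$, $a_i:=\|f^i_{m-1}\|$ and $u:=U_M(a)$, put*
$$\psi_i:=\frac{a_i^s}{u^s-a_i^s},\qquad F_i:=F_{f^i_{m-1}},\qquad \Gamma_m(g):=\sum_{i=1}^N\frac{\psi_i(1+\psi_i)|F_i(g)|^p}{1+\psi_i|F_i(g)|^p}.$$

2. *Choose $\varphi_m\in\mathcal D$ with*
$$\Gamma_m(\varphi_m)\ge t_m^p\sup_{g\in\mathcal D}\Gamma_m(g).$$

3. *For each $i$, choose a subspace $V^i_m$ with*
$$\{G^i_{m-1},\varphi_m\}\subset V^i_m\subset\operatorname{span}\{\varphi_1,\dots,\varphi_m\}.$$
*Let $G^i_m$ be a best approximant to $f^i$ from $V^i_m$, and set $f^i_m:=f^i-G^i_m$.*

The largest choice of $V^i_m$ is the Chebyshev update. The smallest is free relaxation, which needs only a two-dimensional minimization for each $i$. For $N=1$, the function $\Gamma_m$ is a concave increasing function of $|F_1(g)|^p$ that vanishes at zero. Thus every realization of the WCGA is a realization of the BVWGA.

**Theorem 2.1.** *Let $X$ satisfy (1.1), and let $\mathcal D$ and $\tau$ be arbitrary. Suppose that $\mathcal F=\{f^1,\dots,f^N\}$ is $(B,\epsilon)$-dominated, where $B>0$ and $\epsilon\ge0$. Then every realization of the BVWGA satisfies, whenever $T_m>0$,*
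$$\max_i\|f^i_m\|\le\max\left\{16\epsilon,\ C(q,\gamma)\,B\left(\frac{\log(e+N/T_m)}{T_m}\right)^{1/p}\right\}. \tag{2.2}$$
*In particular, (1.5) holds if $[\mathcal F]<\infty$.*

**Remark 2.1.** Let $f^i\in A_1(\mathcal D)$. Then $\|f^i_m\|\le\|f^i\|\le1$, so (1.4) and (1.5) imply (1.2) for the BVWGA, for all $N$, $m$ and $\tau$. The algorithm does not depend on $B$, $\epsilon$ or $\mu$, and so (2.2) holds for all admissible pairs $(B,\epsilon)$ at once.

We need two lemmas. The first is standard ([T1], [DeT]), and we include its proof to fix the constant.

**Lemma 2.1.** *The residuals satisfy $F_{f^i_m}(f^i)=\|f^i_m\|$ for $m\ge0$, and*
$$\|f^i_m\|\le\|f^i_{m-1}\|\big(1-\alpha|F_{f^i_{m-1}}(\varphi_m)|^p\big),\qquad m\ge1 .$$

*Proof.* Let $x\ne0$. From (1.1) and the inequalities $\|x\pm y\|\ge\|x\|\pm F_x(y)$ we get
$$0\le\|x+y\|-\|x\|-F_x(y)\le2\gamma\|x\|^{1-q}\|y\|^q. \tag{2.3}$$
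So $F_x$ is the derivative of the norm at $x$. By optimality of $G^i_m$, the functional $F_{f^i_m}$ vanishes on $V^i_m$, and in particular at $G^i_m$. This gives the first assertion, which is trivial for $m=0$.

For the second, let $x=f^i_{m-1}\ne0$, $\beta=|F_x(\varphi_m)|$ and $v=(\beta/(4\gamma))^{p-1}$. Apply (2.3) with $y=\pm v\|x\|\varphi_m$, choosing the sign so that $F_x(y)\le0$. Then
$$\|f^i_m\|\le\|x+y\|\le\|x\|(1-v\beta+2\gamma v^q)=\|x\|(1-\alpha\beta^p).\qquad\square$$

**Lemma 2.2.** *Let $\mathcal F$ be $(B,\epsilon)$-dominated. Use the notation of step $m$, and put $a_i':=\|f^i_m\|$. If $u\ge16\max\{\epsilon,BM^{-1/p}\}$, then*
$$U_M(a')\le u\exp\Big(-\frac{\alpha t_m^p}{8Ms}\Big).$$

*Proof.* Write $\psi(b):=b/(1-b)$ and $b_i:=(a_i/u)^s$, so that $\psi_i=\psi(b_i)$ and $\sum_i\psi_i=M$. Put
$$w_i:=\psi_i(1+\psi_i)=\frac{b_i}{(1-b_i)^2},\qquad W:=\sum_iw_i\ge M .$$
We first show that
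$$\Gamma^*:=\sup_{g\in\mathcal D}\Gamma_m(g)\ge\frac{W}{4M}. \tag{2.4}$$

Let $I:=\{i:a_i\ge u/8\}$. For $i\notin I$ we have $b_i\le8^{-s}\le1/8$. We also have $8^{-s}=e^{-s}(e/8)^s\le eM/(8N)$. Therefore $w_i\le\frac{8e}{49}\frac MN<\frac M{2N}$ for these $i$, and
$$\sum_{i\in I}w_i\ge W/2 .$$

Let $\mu$ be a measure from the definition of domination. For $i\in I$, Lemma 2.1 and (1.3) give
$$a_i=F_i(f^i)\le\epsilon+B\|F_i\|_{L_p(\mu)} .$$
Since $a_i\ge u/8\ge2\epsilon$, it follows that $\|F_i\|_{L_p(\mu)}\ge u/(16B)\ge M^{-1/p}$. Hence the functions
$$z_i(g):=\frac{|F_i(g)|^p}{M\|F_i\|^p_{L_p(\mu)}},\qquad i\in I,$$
satisfy $z_i(g)\le|F_i(g)|^p$ and $\int z_i\,d\mu=1/M$. As $y/(1+\psi_iy)$ increases with $y$, for every $g\in\mathcal D$ we have
$$\Gamma^*\ge\sum_{i\in I}\frac{w_iz_i(g)}{1+\psi_iz_i(g)}\ge\frac{\sum_{i\in I}w_iz_i(g)}{1+\sum_{i\in I}\psi_iz_i(g)} .$$
Multiply by the last denominator and integrate with respect to $\mu$. The denominator has integral at most $2$, and the numerator has integral at least $W/(2M)$. This proves (2.4).

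Now let $y_i:=|F_i(\varphi_m)|^p$ and $b_i':=b_i(1-\alpha y_i)$. Since $s\ge1$, Lemma 2.1 gives $(a_i'/u)^s\le b_i'$. A direct computation shows that
$$\psi(b_i)-\psi(b_i')=\frac{\alpha w_iy_i}{1+\alpha\psi_iy_i}\ge\alpha\,\frac{w_iy_i}{1+\psi_iy_i}.$$
Set $\delta:=\alpha t_m^p/(8M)$. Summing over $i$ and using the selection rule and (2.4), we obtain
$$\sum_i\psi(b_i')\le M-\alpha\Gamma_m(\varphi_m)\le M-2\delta W. \tag{2.5}$$

This gain allows us to lower $u$. We have $1-b_i'\ge1-b_i=(1+\psi_i)^{-1}\ge(2M)^{-1}\ge2\delta$. Thus $b_i'<1-\delta$, and
$$\psi\Big(\frac{b_i'}{1-\delta}\Big)-\psi(b_i')=\frac{\delta b_i'}{(1-b_i')(1-b_i'-\delta)}\le\frac{2\delta b_i'}{(1-b_i')^2}\le2\delta w_i .$$
Together with (2.5), this gives $\sum_i\psi\big(b_i'/(1-\delta)\big)\le M$. By the definition of $U_M$,
$$U_M(a')\le u(1-\delta)^{1/s}\le ue^{-\delta/s}.\qquad\square$$

*Proof of Theorem 2.1.* Put $\theta_j:=16\max\{\epsilon,B2^{-j/p}\}$. We claim that
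$$\max_i\|f^i_{m_j}\|\le\theta_j\qquad\text{whenever }m_j<\infty. \tag{2.6}$$
For $j=0$ this follows from $\|f^i\|\le B+\epsilon$.

Assume (2.6) for $j-1$, and let $m_j<\infty$ and $M=2^j$. The numbers
$$u_m:=U_M(\|f^1_m\|,\dots,\|f^N_m\|),\qquad m_{j-1}\le m\le m_j,$$
are nonincreasing. By (2.1),
$$u_{m_{j-1}}\le e\theta_{j-1}\le e2^{1/p}\theta_j<e^2\theta_j .$$
If $u_{m_j}>\theta_j$, then Lemma 2.2 applies at every step of stage $j$, and
$$u_{m_j}\le u_{m_{j-1}}\exp\Big(-\frac{\alpha\Delta_j}{8Ms(M)}\Big)=e^{-2}u_{m_{j-1}}<\theta_j .$$
This is a contradiction. So $u_{m_j}\le\theta_j$, and (2.6) follows from (2.1).

Given $m$, choose $j\ge1$ with $m_{j-1}\le m<m_j$. Then $\max_i\|f^i_m\|\le\theta_{j-1}$, and it remains to compare $2^j$ with $T_m$. Stage $l$ contributes at most $\Delta_l+1\le2\Delta_l$ to $T_m$. Also $s(2^l)\le(1+j-l)s(2^j)$ for $l\le j$. Hence
$$T_m\le2\sum_{l=1}^j\Delta_l\le C_0\,2^js(2^j),\qquad C_0:=128/\alpha .$$
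Put $v:=2^{-j}T_m$ and $\Lambda:=\log(e+N/T_m)\ge1$. If $v>1$, then $s(2^j)\le\Lambda+\log v\le\Lambda+\sqrt v$, and so
$$v\le C_0\Lambda+C_0\sqrt v\le C_0\Lambda+\tfrac12v+\tfrac12C_0^2 .$$
Thus $v\le3C_0^2\Lambda$, which is also true if $v\le1$. Substituting $2^{-j}\le3C_0^2\Lambda/T_m$ into $\theta_{j-1}$ gives (2.2). To obtain (1.5), let $\epsilon\to0$ and then $B\downarrow[\mathcal F]$. $\square$

## 3. Estimates independent of the number of elements

We first approximate the whole set $E(\mu)$ when $\mu$ is known. We then use the BVWGA to produce a suitable measure from the elements themselves.

**Theorem 3.1.** *Let $X$ satisfy (1.1), and let $\mu$ be a finitely supported probability measure on $\mathcal D$. Draw $\varphi_1,\dots,\varphi_m$ independently from $\mu$. With probability at least $1-1/(2m)$,*
$$\sup_{f\in E(\mu)}\operatorname{dist}\big(f,\operatorname{span}\{\varphi_1,\dots,\varphi_m\}\big)\le C(q,\gamma)\Big(\frac{\log2m}{m}\Big)^{1/p}.$$

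**Remark 3.1.** For $q=2$ an estimate of this order follows by duality from [GMPT, Theorem 2], and we claim no novelty in that case. For $q<2$, the two-sided discretization theorem [DKM, Theorem 3.5] leads to an additional power of $\log\log m$. We need only a one-sided statement, and the proof below avoids this factor.

Put $\Psi(x):=\|x\|^q/q$, $x^*:=\|x\|^{q-1}F_x$ and $\kappa:=2\gamma+5$. We shall use the inequality
$$\Psi(x+y)\le\Psi(x)+x^*(y)+\kappa\|y\|^q,\qquad x,y\in X. \tag{3.1}$$
If $\|y\|\ge\|x\|$, it follows from $\Psi(x+y)-x^*(y)\le(2^q+1)\|y\|^q$. Otherwise, write $\|x+y\|=\|x\|(1+w)$, so that $|w|\le\|y\|/\|x\|<1$. Concavity of $(1+w)^{q-1}$ gives
$$(1+w)^q\le(1+w)(1+(q-1)w)\le1+qw+|w|^q .$$
By (2.3), $\|x\|^qw\le x^*(y)+2\gamma\|y\|^q$. These two estimates give (3.1).

**Lemma 3.1.** *Let $g_1,\dots,g_n\in\mathcal D$, $n\ge2$, and put $l_0:=\lceil\log_2n\rceil+1$. There are collections $\mathcal J_k$, $k\ge0$, of subsets of $\{1,\dots,n\}$, with $\mathcal J_0=\{\emptyset\}$ and $\#\mathcal J_k\le n^{4k}$, which have the following property. For each $F\in X^*$ with $\|F\|\le1$, there are integers $k_l\ge0$ and sets $J_l\in\mathcal J_{k_l}$, $1\le l\le l_0$, such that*
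$$\{j:|F(g_j)|>2^{1-l}\}\subset J_l\subset\{j:F(g_j)\ne0\} \tag{3.2}$$
*and*
$$\sum_{l=1}^{l_0}2^{-lp}k_l\le C_1:=2(2\kappa)^{p-1}. \tag{3.3}$$

*Proof.* Put $\lambda_l:=(2^{-l}/(2\kappa))^{p-1}$. Let $\mathcal J_k$ consist of all sets $\{j:|x^*(g_j)|>2^{-l}\}$, where $1\le l\le l_0$ and $x$ is a sum of $k$ terms of the form $\pm\lambda_{l'}g_{j'}$, $1\le l'\le l_0$. Since $l_0\le n$, for $k\ge1$ we have $\#\mathcal J_k\le l_0(2nl_0)^k\le n^{4k}$.

Given $F$, start with $x=0$ and go through the levels $l=1,\dots,l_0$. At level $l$, as long as some $j$ satisfies $|(F-x^*)(g_j)|>2^{-l}$, replace $x$ by $x\pm\lambda_lg_j$, using the sign of $(F-x^*)(g_j)$. By (3.1), each replacement decreases $\Psi(x)-F(x)$ by at least
$$\lambda_l2^{-l}-\kappa\lambda_l^q=\tfrac12(2\kappa)^{1-p}2^{-lp}.$$
This quantity starts at $0$, and by Young's inequality it is never less than $-1/p\ge-1/2$. So each level terminates, and the numbers $n_l$ of replacements satisfy
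$$\sum_l2^{-lp}n_l\le(2\kappa)^{p-1}.$$

Let $k_l:=n_1+\dots+n_l$. Summing a geometric series gives (3.3). With $x$ taken at the end of level $l$, let $J_l:=\{j:|x^*(g_j)|>2^{-l}\}$. At that moment $|(F-x^*)(g_j)|\le2^{-l}$ for all $j$, which gives (3.2). $\square$

*Proof of Theorem 3.1.* Put $n:=2m$, $R:=7\log_2n$ and $\Lambda:=1+4^pC_1R\ge4$. Draw further independent elements $\varphi_{m+1},\dots,\varphi_n$ from $\mu$. Call $F$ *admissible* if $\|F\|\le1$ and $F(\varphi_1)=\dots=F(\varphi_m)=0$. Consider two events:

- $A$: some admissible $F$ has $m\|F\|^p_{L_p(\mu)}>2\Lambda$;
- $A'$: some admissible $F$ has $\sum_{j=1}^n|F(\varphi_j)|^p>\Lambda$.

Outside $A$, the Hahn–Banach theorem and (1.3) bound the distances in the theorem by $(2\Lambda/m)^{1/p}$. So it suffices to prove $\mathbb P(A)\le1/n$.

Fix $\varphi_1,\dots,\varphi_m$ for which $A$ holds, and a corresponding $F$. The sum $\sum_{j>m}|F(\varphi_j)|^p$ has independent terms in $[0,1]$. Its mean $\sigma$ exceeds $2\Lambda\ge8$, and its variance is at most $\sigma$. By Chebyshev's inequality, it exceeds $\sigma/2$ with probability at least $1/2$. Thus $\mathbb P(A)\le2\mathbb P(A')$.

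We may generate the sample by drawing $g_1,\dots,g_n$ from $\mu$ and then interchanging $g_j$ and $g_{m+j}$ with probability $1/2$, independently for $j\le m$. Condition on $g_1,\dots,g_n$, and let $Z$ be the set of indices placed in the first half. A fixed set $J$ is disjoint from $Z$ with probability at most $2^{-\#J}$. Hence, except with probability
$$\sum_{k\ge1}n^{4k}2^{-Rk}=\frac1{n^3-1}\le\frac1{2n},$$
every $J\in\mathcal J_k$, $k\ge0$, that is disjoint from $Z$ has $\#J\le Rk$.

Suppose that this holds and that $F$ is admissible. By (3.2), the sets $J_l$ are disjoint from $Z$, so $\#J_l\le Rk_l$. Each index $j$ either has $|F(g_j)|\le2^{1-l_0}\le1/n$, or satisfies $2^{1-l}<|F(g_j)|\le2^{2-l}$ for some $2\le l\le l_0$. In the latter case $j\in J_l$. By (3.3),
$$\sum_{j=1}^n|F(g_j)|^p\le1+4^pR\sum_l2^{-lp}k_l\le\Lambda .$$
Thus $\mathbb P(A')\le1/(2n)$, as required. $\square$

For a family $\mathcal F$, finite or not, define
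$$\sigma_m(\mathcal F):=\inf_{\varphi_1,\dots,\varphi_m\in\mathcal D}\ \sup_{f\in\mathcal F}\operatorname{dist}\big(f,\operatorname{span}\{\varphi_1,\dots,\varphi_m\}\big).$$
Theorem 2.1 with $t_k=1/2$ and Theorem 3.1 together give the following.

**Corollary 3.1.** *Let $X$ satisfy (1.1), and let $\mathcal F$ have $N\le\infty$ elements and finite joint norm. Then*
$$\sigma_m(\mathcal F)\le C(q,\gamma)\,[\mathcal F]\left(\frac{\log(e+\min\{m,N/m\})}{m}\right)^{1/p}. \tag{3.4}$$

We now dispense with knowledge of $\mu$. Let $Y:=X\oplus\ell_q(\mathcal D\times\mathbb N)$, with norm $(\|x\|^q+\|\xi\|_q^q)^{1/q}$. Adding (3.1) for $y$ and $-y$ gives
$$\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2q\kappa\|y\|^q$$
in $X$, and therefore also on the real line. By summation the same inequality holds in $Y$. Hence
$$\rho_Y(u)\le(1+q\kappa u^q)^{1/q}-1\le\kappa u^q .$$
Let $e_{g,l}$ be the unit vectors of $\ell_q(\mathcal D\times\mathbb N)$. The set
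$$\widetilde{\mathcal D}:=\{\pm2^{-1/q}(g,e_{g,l}):\ g\in\mathcal D,\ l\in\mathbb N\}$$
is a dictionary in $Y$, since averaging over $l$ shows that its closed span contains every $(g,0)$.

**Regularized BVWGA.** *Apply the BVWGA in $Y$, with the dictionary $\widetilde{\mathcal D}$ and with $\kappa$ in place of $\gamma$, to the elements $(f^i,0)$. Write the element selected at step $k$ as $\pm2^{-1/q}(\varphi_k,e_{\varphi_k,l_k})$. After $n$ steps, output $\varphi_1,\dots,\varphi_n\in\mathcal D$.*

**Theorem 3.2.** *Let $X$ satisfy (1.1), let $t_k=t\in(0,1]$, and let $\mathcal F=\{f^1,\dots,f^N\}$ have $0<[\mathcal F]<\infty$.*

(a) *After $n\ge N$ steps, the Regularized BVWGA provides coefficient vectors $c^i\in\mathbb R^n$ with*
$$\Big\|f^i-\sum_{k=1}^nc^i_k\varphi_k\Big\|+\|c^i\|_q\le C(q,\gamma,t)\,[\mathcal F]\,n^{-1/p},\qquad i=1,\dots,N .$$

(b) *Given $m$, perform $n=\max\{N,m\}$ steps and draw $m$ entries of the list $\varphi_1,\dots,\varphi_n$ independently and uniformly. With probability at least $1-1/(2m)$, every $f^i$ lies within*
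$$C(q,\gamma,t)\,[\mathcal F]\Big(\frac{\log 2m}{m}\Big)^{1/p}$$
*of their span.*

*Proof.* We first check that the family $\{(f^i,0)\}$ has joint norm at most $2^{1/q}[\mathcal F]$ with respect to $\widetilde{\mathcal D}$. Given $\mu$ and $K\in\mathbb N$, let $\tilde\mu$ give mass $\mu(\{g\})/K$ to each element $2^{-1/q}(g,e_{g,l})$, $l\le K$. Let $f=B\int h(g)g\,d\mu$ with $\|h\|_{L_q(\mu)}\le1$. The same density $h$ shows that $2^{1/q}BE(\tilde\mu)$ contains $(f,\xi)$, where
$$\xi_{g,l}=Bh(g)\mu(\{g\})/K\quad(l\le K),\qquad \|\xi\|_q\le BK^{-1/p}.$$
Letting $K\to\infty$ proves the assertion.

Write the $i$th approximant as $\sum_kc^i_k(\varphi_k,e_{\varphi_k,l_k})$, with $c^i_k=0$ if the pair $(\varphi_k,l_k)$ has occurred earlier. The $q$th power of the norm of its residual in $Y$ equals
$$\Big\|f^i-\sum_kc^i_k\varphi_k\Big\|^q+\|c^i\|_q^q .$$
Since $T_n=nt^p$ and $n\ge N$, part (a) follows from Theorem 2.1.

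Let $\nu$ be the empirical measure of $\varphi_1,\dots,\varphi_n$. For every $c\in\mathbb R^n$,
$$\sum_kc_k\varphi_k=\frac1n\sum_k(nc_k)\varphi_k\in n^{1/p}\|c\|_q\,E(\nu). \tag{3.5}$$
Here the coefficients of equal elements are averaged, which does not increase the $L_q$ norm. By (a), each $f^i$ is therefore within $C[\mathcal F]n^{-1/p}$ of $C[\mathcal F]E(\nu)$. Since $n\ge m$, Theorem 3.1 applied to $\nu$ gives (b). $\square$

Part (a) also shows that the joint norm is the right quantity for approximation with controlled coefficients. For a finite family, put
$$S_n(\mathcal F):=\inf_{\varphi_1,\dots,\varphi_n\in\mathcal D}\ \max_{f\in\mathcal F}\ \inf_{c\in\mathbb R^n}\Big(\Big\|f-\sum_kc_k\varphi_k\Big\|+\|c\|_q\Big),$$
where repetitions among the $\varphi_k$ are allowed.

**Corollary 3.2.** *If $X$ satisfies (1.1), then for every finite family $\mathcal F$,*
$$[\mathcal F]\le\liminf_{n\to\infty}n^{1/p}S_n(\mathcal F)\le\limsup_{n\to\infty}n^{1/p}S_n(\mathcal F)\le C(q,\gamma)[\mathcal F].$$

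*Proof.* The last inequality follows from Theorem 3.2(a) with $t=1/2$, the cases $[\mathcal F]=0$ and $[\mathcal F]=\infty$ being trivial. Suppose that $n^{1/p}S_n(\mathcal F)<B$ for infinitely many $n$. By (3.5), $\mathcal F$ is $(B,Bn^{-1/p})$-dominated for each such $n$. Hence $[\mathcal F]\le B$. $\square$

## 4. Lower estimates

The factor $m^{-1/p}$ in (3.4) is needed already for $N=1$, as the average of $2m$ unit vectors in $\ell_q$ shows. We turn to the logarithm. For $2\le r<\infty$, the space $\ell_r$ has $\rho(u)\le\min\{u,(r-1)u^2/2\}$ (see [T3, Chapter 6]). So it satisfies (1.1) with $\gamma=r$ for every $1<q\le2$.

**Theorem 4.1.** *Let $1<q\le2$ and $p<r<\infty$. Suppose that $\lambda:=\min\{m,N/m\}\ge24$. There are a dictionary in $\ell_r$ and a family $\mathcal F$ of at most $N$ elements, with $[\mathcal F]\le1$, such that*
$$\sigma_m(\mathcal F)\ge\tfrac14\,m^{-1/p}(\log\lambda)^{1/p-1/r}.$$

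Since $r$ may be arbitrarily large, the exponent $1/p$ of the logarithm in (1.5), in (3.4) and in Theorem 3.2(b) cannot be replaced by a smaller one valid for all spaces satisfying (1.1). This applies to any method of choosing the dictionary elements.

To reach the dependence on $N/m$, we need a small collection of cosets that serves all dense sets.

**Lemma 4.1.** *Let $k=2^d$, $d\ge0$, and let $G=\mathbb F_2^{2k}$ and $n=\#G=4^k$. There is a collection $\mathcal S$ of at most $2^{k+1}n$ cosets of $d$-dimensional subspaces of $G$ such that every $A\subset G$ with $\#A\ge n/2$ contains a member of $\mathcal S$.*

*Proof.* Choose $x,h_1,\dots,h_d\in G$ independently and uniformly. Let $P_j$ be the probability that $x+\operatorname{span}\{h_1,\dots,h_j\}\subset A$. The points $x$ and $x+h_j$ are independent and uniform. Conditioning on $h_1,\dots,h_{j-1}$ and applying the Cauchy–Schwarz inequality, we get $P_j\ge P_{j-1}^2$. Since $P_0\ge1/2$, it follows that $P_d\ge2^{-k}$.

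The vectors $h_1,\dots,h_d$ are linearly dependent with probability at most $k/n\le2^{-k-1}$. So with probability at least $2^{-k-1}$ we obtain a coset of dimension $d$ inside $A$.

Make $2^{k+1}n$ independent trials and discard the degenerate ones. A given $A$ contains none of the resulting cosets with probability at most $e^{-n}$. There are at most $2^n$ sets $A$, so some outcome serves all of them. $\square$

*Proof of Theorem 4.1.* Let $k=2^d$ be the largest power of two with $6\cdot4^k\le\lambda$. Then $\lambda<6\cdot16^k$, and so $k\ge(\log\lambda)/5$. Take $G$, $n$ and $\mathcal S$ from Lemma 4.1. Put $K:=\lceil2m/n\rceil$. Since $n\le m$, we have $2m\le Kn\le3m$.

Identify $\ell_r$ with the $\ell_r$-sum of countably many copies of $L_r(G)$, where $G$ carries the uniform probability measure. Let $\mathcal D$ consist of the characters $\chi_a(x)=(-1)^{a\cdot x}$ in all the copies, together with their negatives. For $S\in\mathcal S$ put $D_S:=\sum_{a\in S}\chi_a$. Let $\mathcal F$ consist of the functions
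$$f_S:=(Kn)^{-1/p}k^{-1/q}D_S,\qquad S\in\mathcal S,$$
placed in each of the first $K$ copies. Then
$$\#\mathcal F\le2^{k+1}Kn\le6\cdot2^km\le N .$$
Let $\mu$ be the uniform measure on the $Kn$ characters of these copies. Each $f_S$ is represented by a density equal to $(Kn/k)^{1/q}$ on $k$ characters and to zero elsewhere. This density has $L_q(\mu)$ norm $1$, so $[\mathcal F]\le1$.

Now take any $m$ dictionary elements. One of the first $K$ copies contains at most $m/K\le n/2$ of them. In that copy, the indices of the unused characters contain some $S\in\mathcal S$. The function $|D_S|$ equals $k$ on a set of measure $1/k$ and vanishes elsewhere. Hence $\|D_S\|_{r'}=k^{1/r}$, where $r'=r/(r-1)$.

Integration against $k^{-1/r}D_S$ on this copy is thus a functional of norm one that annihilates all $m$ elements. Since $\int D_S^2=k$, the distance from $f_S$ to their span is at least
$$(Kn)^{-1/p}k^{1/p-1/r}\ge(3m)^{-1/p}\Big(\frac{\log\lambda}5\Big)^{1/p-1/r}\ge\tfrac14m^{-1/p}(\log\lambda)^{1/p-1/r}.\qquad\square$$

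Finally, we show that Theorem 2.1 requires a change in the selection rule. Consider the following algorithms of [LeT] in a Hilbert space, with $t_k=1$.

- The VWCGA maximizes $|\langle f^i_{m-1},g\rangle|$ over $g$, for an index $i$ with the largest residual.
- The Orthogonal Vector Weak Greedy Algorithm (OVWGA) and the Chebyshev Vector Weak Greedy Algorithm (CVWGA) maximize it over both $i$ and $g$.

The VWCGA and the OVWGA project each $f^i$ onto the span of all selected elements. The CVWGA uses only the elements selected for the index $i$.

**Theorem 4.2.** *Let $m\ge N^2$ and $q=2$. There are a finite dictionary in a Euclidean space and a family $\mathcal F=\{f^1,\dots,f^N\}\subset A_1(\mathcal D)$ with $[\mathcal F]\le1$, for which each of these three algorithms has a realization with*
$$\max_i\|f^i_m\|\ge\Big(\frac N{6m}\Big)^{1/2}.$$
*For the same family, the BVWGA with $t_k=1$ and $\gamma=1/2$ has error at most $Cm^{-1/2}$, with an absolute constant $C$.*

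*Proof.* Put $n:=\lceil2m/N\rceil$, so that $N\le n\le3m/N$. Take an orthonormal basis consisting of a vector $z$ and vectors $e_{il}$, $1\le i\le N$, $1\le l\le n$. Define
$$f^i:=\frac1n\sum_{l=1}^ne_{il},\qquad g_\omega:=\sum_{i=1}^N\omega_if^i+(1-N/n)^{1/2}z,\quad\omega\in\{-1,1\}^N .$$
Let $\mathcal D$ consist of the unit vectors $\pm z$, $\pm e_{il}$ and $\pm g_\omega$. Since $f^i=2^{-N}\sum_\omega\omega_ig_\omega$, we have $[\mathcal F]\le1$. The last assertion now follows from Theorem 2.1.

As long as only vectors $e_{il}$ have been selected, the $i$th residual is $n^{-1}$ times the sum of the unused $e_{il}$. Its inner product with each of those equals $1/n$. Its inner product with $g_\omega$ has modulus equal to its squared norm, which is at most $1/n$. So each of the three algorithms may again select an unused $e_{il}$.

After $m\le Nn/2$ such steps, some index $i$ has at least $n/2$ unused vectors. For this index, $\|f^i_m\|^2\ge1/(2n)\ge N/(6m)$. $\square$

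**Remark 4.1.** Maximizing $\sum_i|\langle f^i_{m-1},g\rangle|^2$, as the algorithm WSOGA2 of [LeT] does, also loses a power of $N$. Let $m\ge N\ge2$ and take an orthonormal dictionary. Let $f^1=\dots=f^{N-1}$ be the average of $m$ basis vectors, and let $f^N$ be the average of $\lceil m/\sqrt{N-1}\rceil$ other basis vectors. By (1.4) the joint norm is at most $\sqrt2$. The rule allows all of the first $m$ steps to be spent on $f^1$, which leaves $\|f^N_m\|\ge(N-1)^{1/4}(2m)^{-1/2}$.

**Remark 4.2.** Theorem 4.1 determines the exponent of the logarithm for the class (1.1) as a whole. For a fixed space $\ell_r$, $r>p$, our results place it only between $1/p-1/r$ and $1/p$. We also do not know whether a deterministic greedy rule attains the bound of Theorem 3.2(b).
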